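\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ev}{E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\title{A Wild Thinning Rule that Attains the Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomised thinning rule is constructed that turns one trajectory of an unknown stationary process into an i.i.d.\ sample from its marginal law, with vanishing error in total variation. From $n$ observations it keeps any prescribed fraction below one of $n/\tau_*$, where $\tau_*$ is the largest integrated autocorrelation time of the process. The constant is optimal, even among procedures that may create new points. The rule requires a mixing condition and a moment condition on conditional densities, which hold for Gaussian ARMA models, ergodic finite Markov chains, hidden Markov models built on these, and Gaussian Gibbs samplers. Every test designed for independent data, including permutation tests with learned or aggregated kernels, can then be run on such a series with asymptotically correct level. The density condition cannot be dropped: for a family of accept--reject samplers with $\tau_*\le3$, no procedure extracts more than a constant multiple of $n/\log n$ independent points, so that ordinary thinning has the optimal order.
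\end{abstract}

\section{Introduction}

Kernel tests of homogeneity \cite{mmd} and independence \cite{hsic} are easy to calibrate on i.i.d.\ data, since permuting the observations gives the correct level whatever the statistic. This freedom makes it possible to aggregate over bandwidths \cite{agg} or to learn the kernel \cite{deep}. It is lost for time series and for the output of Markov chain Monte Carlo (MCMC), where permutation tests can reject far too often.

Chwialkowski, Sejdinovic and Gretton \cite{csg}, building on \cite{shao,leucht}, restored the level of tests based on degenerate $V$-statistics by means of a wild bootstrap. Their guarantee concerns a fixed kernel and a statistic of a particular form, and recent proposals \cite{ghoshal,diz} are likewise designed for specific statistics. The classical remedy that works for \emph{every} statistic is to thin the series until the remaining points are nearly independent. Under geometric mixing, its usual guarantee retains about $n/\log n$ of the $n$ observations. Avoiding heavy thinning is the motivation for the MCMC diagnostic in \cite[Section 5]{csg}.

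We ask how much of this loss is necessary. How many independent observations does a time series contain? The customary answer is the effective sample size $n/\tau(f)$, where $\tau(f)$ is the integrated autocorrelation time of a function $f$ \cite{geyer}. That number describes the variance of one average. It does not say that an independent sample of any such size can be produced.

Our main result is that one can be produced, and that the largest possible rate is exactly $1/\tau_*$, where $\tau_*=\sup_f\tau(f)$. For a reversible chain with second eigenvalue $\lambda_*\geq0$, this rate is $(1-\lambda_*)/(1+\lambda_*)$. It is approached by a rule that is told nothing about the marginal law or the dynamics. The rule divides the state space into cells, and keeps a random quota of points from each. Like the wild bootstrap, it uses external noise adapted to the long-run covariance. The bootstrap uses this noise to imitate the fluctuations of the dependent sample. We use it to complete scaled-down fluctuations to those of an independent sample, and so call the rule \emph{wild thinning}. The result needs conditional densities. We show that for chains which repeat their state, the answer can drop to $n/\log n$ although $\tau_*$ stays bounded.

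Several lines of earlier work are related. Exact draws from an unknown finite chain can be obtained by watching it \cite{agt,lw,pw}, at a cost per draw governed by hitting or cover times. Thinning has been optimised for computational cost \cite{owen} and for integration error \cite{riabiz,kt}, including by balanced sampling \cite{cube,chopin}. These methods do not aim at an i.i.d.\ output. Unordered samples have been compared with i.i.d.\ samples for expander walks with finitely many labels \cite{gv}, and for independent, non-identical observations \cite{hnw}. There the distance is bounded, but does not in general tend to zero. Adjusting an approximately sufficient statistic to simulate one experiment from another goes back to Le Cam \cite{lecam}, and is used for i.i.d.\ data in sample amplification \cite{amp}. We know of no earlier determination of the optimal extraction rate, even for finite chains.

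Section \ref{sec:background} introduces the assumptions and the rule. Section \ref{sec:main} states the three theorems, and Section \ref{sec:tests} applies the first of them to two-sample and independence tests. Section \ref{sec:examples} computes the optimal rate for the Gibbs sampler used in \cite{csg}. The theorems are proved in Appendix \ref{app:proofs}.

\section{Background}\label{sec:background}

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a stationary process on a standard Borel space, with marginal law $P$. We write $\TV$ for the total variation distance between two laws, or between the laws of two random elements. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of $P$ or of a power of $P$.

\paragraph{Admissible processes.}
Let $\beta(r)$ be the total variation distance between the joint law of $(Z_u)_{u\le t}$ and $(Z_u)_{u\ge t+r}$ and the product of their laws. We call $Z$ \emph{admissible} if the following hold for some $\gamma\in(1,2]$ and $K\ge1$.
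\begin{itemize}
\item[(A1)] For each $t$ and each finite $I\subset(-\infty,t)$, the law of $Z_t$ given $Z_I=(Z_u)_{u\in I}$ has a density $q(\cdot\mid Z_I)$ with respect to $P$, and $\ev\, q(Z_t\mid Z_I)^\gamma\le K$.
\item[(A2)] $\beta(r)\le Kr^{-b}$ for all $r\geq1$, where $b=27/(\gamma-1)^2$.
\end{itemize}
Geometric mixing implies (A2) for every $\gamma$. For a Markov chain, (A1) says that the transition density relative to $P$ belongs to $L^{1+\gamma}(P\otimes P)$. No smoothness is assumed. Examples are given in Appendix \ref{app:models}.

\paragraph{Autocorrelation time.}
For non-constant $f\in L^2(P)$, put
\[
\tau(f)=1+2\sum_{r\ge1}\mathrm{Corr}\big(f(Z_0),f(Z_r)\big),\qquad \tau_*=\max\Big\{1,\sup_f\tau(f)\Big\}.
\]
For admissible $Z$, let $q_r$ be the density of $(Z_0,Z_r)$ with respect to $P\otimes P$, and define
\[
A(x,y)=\sum_{r\ge1}\big(q_r(x,y)+q_r(y,x)-2\big).
\]
The series converges in $L^2$ (Lemma \ref{lem:sum}). Thus $A$ is the kernel of a self-adjoint Hilbert--Schmidt operator which annihilates constants. For centred $f$ of norm one, $\tau(f)=1+\langle f,Af\rangle$. Hence $\tau_*=1+\lambda_{\max}(A)<\infty$, where $\lambda_{\max}$ denotes the top of the spectrum. Since $A$ is compact, the maximum with $1$ is redundant unless $P$ has finite support.

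For a finite partition $\cP$, we write $A_{\cP}$ for the average of $A$ over products of cells.

\paragraph{Extraction.}
A \emph{rule} is a sequence of randomised maps, the $n$-th of which takes $Z_1,\dots,Z_n$ to a list of points. It \emph{extracts $m_n$ points} from $Z$ if the total variation distance between its output and $P^{m_n}$ tends to zero. The output need not consist of observed points, although that of our rule does.

\paragraph{Wild thinning.}
Fix $p\in(0,1)$. Fix also refining partitions $\cP_1,\cP_2,\dots$ that generate the $\sigma$-field, with $\cP_j$ having at most $j$ cells. Put $n_0=\lceil\sqrt n\rceil$, $n_1=n-2n_0$ and $j=\lceil\log n\rceil$.
\begin{enumerate}
\item Use $Z_1,\dots,Z_{n_0}$ as a pilot sample. Merge every cell of $\cP_j$ whose pilot frequency is below $j^{-2}$ into the most frequent cell, obtaining $\cC=\{C_1,\dots,C_d\}$. Let $\hat D$ be the diagonal matrix of pilot frequencies. Let $\hat\Gamma$ be the sum, over lags $|r|\le\lceil n^{1/8}\rceil$, of the pilot autocovariance matrices of the vector of cell indicators. Set
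\[
\hat\tau=\max\{1,\lambda_{\max}(\hat D^{-1}\hat\Gamma)\},\quad \omega=p/\hat\tau,\quad \mu=\omega pn_1,\quad \hat V=p\hat\Gamma+(1-p)\hat D .
\]
\item Keep each of the last $n_1$ observations independently with probability $p$. Let $N_i$ be the number kept in $C_i$.
\item Draw an independent vector
\begin{equation}\label{eq:noise}
G\sim\mathcal N\big(0,\ \mu(\hat D-\omega\hat V)\big).
\end{equation}
Let $M_i$ be the integer nearest to $\omega N_i+G_i$, clipped to $[0,N_i]$.
\item Choose $M_i$ of the kept points in $C_i$ uniformly without replacement, for each $i$. Return the $M=\sum_iM_i$ chosen points in uniformly random order.
\end{enumerate}
Since $\hat V\preceq\hat\tau\hat D$, the covariance in \eqref{eq:noise} is at least $\mu(1-p)\hat D$, and the rule is well defined. Appendix \ref{app:intro} explains this choice of covariance in a simple case.

\section{Asymptotics of wild thinning}\label{sec:main}

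The first theorem shows that no test can asymptotically tell the output from an i.i.d.\ sample, even if the test knows the law of $Z$.

\begin{Theorem}\label{th:main}
Let $Z$ be admissible, and let $(Y_1,\dots,Y_M)$ be the output of wild thinning. Let $Y_1^*,Y_2^*,\dots$ be i.i.d.\ with law $P$ and independent of $M$. Then
\[
\TV\big((Y_1,\dots,Y_M),(Y_1^*,\dots,Y_M^*)\big)\to0
\qquad\text{and}\qquad \frac Mn\to\frac{p^2}{\tau_*}\ \text{ in probability}.
\]
Both limits are uniform over any family of processes with common $\gamma,K$ on which $\|A-A_{\cP_j}\|\to0$ uniformly as $j\to\infty$.
\end{Theorem}

Taking $p$ close to one and keeping the start of the list, we can extract $\lfloor\rho n\rfloor$ points for any $\rho<1/\tau_*$.

A converse cannot concern a single process, since a rule might ignore its input and sample from a correct guess of $P$. One unknown real parameter is enough, however, to exclude every higher rate.

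\begin{Theorem}\label{th:converse}
Let $Z$ be admissible with $\sup_f\tau(f)\ge1$. Let $\rho>1/\tau_*$ and $\epsilon>0$. There is a family of admissible processes $(Z^\theta)_{|\theta|\le\theta_0}$ such that:
\begin{itemize}
\item[(i)] for every $\theta$, $|\tau_*(Z^\theta)-\tau_*(Z)|<\epsilon$, and the first $\lfloor1/\epsilon\rfloor$ observations of $Z^\theta$ and of $Z$ are within $\epsilon$ in total variation;
\item[(ii)] no rule extracts $\lfloor\rho n\rfloor$ points from every $Z^\theta$.
\end{itemize}
If $Z$ is a reversible Markov chain, the family can be chosen to consist of reversible chains, with $Z^0=Z$.
\end{Theorem}

The rule in (ii) may be designed for the family, and no uniformity in $\theta$ is asked of it.

One might expect Theorem \ref{th:main} to hold for every rapidly mixing process with finite $\tau_*$. It does not. For measurable $a:[0,1]\to[1/2,1]$, consider the chain that proposes a uniform point of $[0,1]$, accepts it with probability $a(x)$ when the current state is $x$, and otherwise stays at $x$. This is a sampler of Hastings type \cite{hastings}, reversible with respect to $P_a(dx)\propto dx/a(x)$. Two copies can be coupled in one step with probability at least $1/2$. Hence $\beta(r)\le2^{-r}$, the spectrum on centred functions lies in $[-1/2,1/2]$, and $\tau_*\le3$. Condition (A1) fails when rejections occur.

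\begin{Theorem}\label{th:reject}
Let $m_n\ge150\,n/\log n$ for all large $n$. For every rule there is an acceptance function $a$ such that, on the corresponding stationary chain,
\[
\limsup_{n\to\infty}\TV\big(\text{output},P_a^{m_n}\big)=1 .
\]
The set of such $a$ is residual for the $L^1$ metric.
\end{Theorem}

Keeping every $\lceil\log_2n\rceil$-th observation extracts $\lfloor n/\lceil\log_2n\rceil\rfloor$ points from each of these chains. For this family, therefore, ordinary thinning is optimal up to a constant factor.

\section{Applications to Kernel Tests}\label{sec:tests}

For admissible processes, Theorem \ref{th:main} gives a testing procedure that is the same for all statistics:
\begin{itemize}
\item Apply wild thinning to each observed process.
\item Run the test on the output, with its usual i.i.d.\ calibration.
\end{itemize}

\subsection{Wild Thinning For MMD}

Let $X$ and $X'$ be independent admissible processes with marginals $P$ and $P'$. The null hypothesis is $P=P'$. The two processes may have different dynamics and lengths, as when an MCMC run is compared with a benchmark sample. By a test $\varphi$ we mean a possibly randomised test for each pair of sample sizes. Let $r_\varphi(m,m')$ be its rejection probability on independent i.i.d.\ samples from $P$ and $P'$.

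\begin{proposition}\label{prop:two}
Apply wild thinning separately to $X$ and $X'$, obtaining samples of sizes $M$ and $M'$. As both lengths tend to infinity,
\[
\sup_\varphi\big|\Pr(\varphi\text{ rejects on the thinned samples})-\ev\,r_\varphi(M,M')\big|\to0 .
\]
In particular, tests of level $\alpha$ for i.i.d.\ data have asymptotic level $\alpha$, uniformly over all such tests.
\end{proposition}
\begin{proof}
The distance between two product laws is at most the sum of the distances between their factors. Apply Theorem \ref{th:main} to each factor.
\end{proof}

This covers permutation tests based on the Maximum Mean Discrepancy (MMD) with shrinking bandwidths, aggregated kernels or learned kernels. Since $M$ is of order $n$, their i.i.d.\ separation rates carry over to the families in the last sentence of Theorem \ref{th:main}, without an additional logarithm. An example is the adaptive rate over Sobolev balls proved in \cite{agg}.

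\subsection{Wild Thinning For HSIC}

Now let $Z_t=(X_t,X_t')$ be admissible, and test whether $X_t$ is independent of $X_t'$. Dependence at other lags is allowed under this null hypothesis. Let $r_\varphi(m)$ be the rejection probability of a test on $m$ i.i.d.\ pairs with the law of $Z_0$.

\begin{proposition}
If wild thinning is applied to the pairs $Z_t$, then
$\sup_\varphi|\Pr(\varphi\text{ rejects})-\ev\,r_\varphi(M)|\to0$.
\end{proposition}

This is immediate from Theorem \ref{th:main}. In particular, permuting one coordinate of the thinned pairs calibrates the Hilbert--Schmidt Independence Criterion (HSIC), or any other measure of dependence.

\section{Examples}\label{sec:examples}

The following rates are computed analytically. We report no simulations.

\paragraph{Autoregression.}
For an admissible reversible chain, let $\lambda_*\ge0$ be the top of the spectrum of the transition operator on centred functions. Then $\tau_*=(1+\lambda_*)/(1-\lambda_*)$. A Gaussian AR(1) process with coefficient $c$ has eigenvalues $c^k$, $k\ge1$. Its optimal rate is $(1-c)/(1+c)$ for $c\ge0$, and $(1-c^2)/(1+c^2)$ for $c<0$.

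\paragraph{The Gibbs sampler.}
The MCMC experiment of \cite{csg} targets a bivariate normal law with correlation $c=14.5/15.5$, and records one state per sweep. Standardise the coordinates $(x,y)$, and let $H_k$ be the orthonormal Hermite polynomials. The successively updated coordinates form an AR(1) process with coefficient $c$, so Mehler's formula gives
\[
A\big((x,y),(x',y')\big)=\sum_{k\ge1}\frac{c^k}{1-c^{2k}}\big(H_k(y)H_k(x')+H_k(x)H_k(y')\big).
\]
The positive eigenvalues are $c^k/(1-c^k)$, with eigenfunctions $H_k(x)+H_k(y)$. Therefore $\tau_*=1/(1-c)=15.5$. A long run of this sampler contains one independent draw for every $15.5$ sweeps.

\appendix

\section{An Introduction to Wild Thinning}\label{app:intro}

This appendix is informal and is not used in the proofs. Take a binary process with mean $\pi$, variance $v=\pi(1-\pi)$ and autocorrelation time $\tau>1$. The number $N$ of ones is approximately $\mathcal N(n\pi,n\tau v)$. A shuffled subsample of size $\rho n$ is i.i.d.\ exactly when its number of ones is binomial, with variance $\rho nv$.

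Write that number as $\rho N+G$. The first term has variance $\rho nv\cdot\rho\tau$. Uniform subsampling adds noise of variance $\rho nv(1-\rho)$, which is too much for every $\rho>0$. Proportional sampling adds none. The correct amount is $\rho nv(1-\rho\tau)$, which is nonnegative precisely when $\rho\le1/\tau$. Equation \eqref{eq:noise} is the version of this calculation for several cells and a Poisson total.

On a general space, one must also show that the positions of order $n$ dependent points \emph{within} their cells become independent once time is forgotten. This is the main step of the proof, and the reason for the coin flips in step 2.

\section{Models that are admissible}\label{app:models}

A finite-valued process satisfies (A1), because its conditional densities are bounded. Stationary irreducible aperiodic finite chains are therefore admissible. So is any stationary geometrically ergodic chain whose transition density relative to $P$ is in $L^{2+\epsilon}(P\otimes P)$ for some $\epsilon>0$.

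For a Gaussian process with nonsingular innovation covariance, the largest canonical correlation $c$ between $Z_0$ and its past is less than one. A Gaussian integral shows that (A1) holds whenever $\gamma c<1$. Stable Gaussian ARMA processes with nonsingular innovations mix geometrically \cite{mokkadem}, and so are admissible. They include both examples of Section \ref{sec:examples}.

Finally, suppose that each $Z_t$ is passed independently through the same Markov kernel. The quantities in (A1) and (A2) are integrals of convex functions of likelihood ratios, so the data processing inequality shows that neither increases. The new process is admissible with the same constants. This covers hidden Markov models over admissible chains.

\section{Proofs}\label{app:proofs}

Put $\kappa=(\gamma-1)/2\in(0,1/2]$, $k_0=\lceil4/\kappa\rceil$ and $\eta=\kappa/k_0$. Then $b\eta\ge1+\kappa$. In Appendix \ref{app:one}, constants $C$ and implied constants depend only on $\gamma$, $K$ and $p$.

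\subsection{Proof of Theorem \ref{th:main}}\label{app:one}

We first compare the points kept in step 2 with those kept from another process having the same marginal and a similar kernel $A$. The method is Lindeberg's replacement of blocks, with smoothing by Poisson points. We then show that the quotas are nearly independent Poisson variables.

\begin{lemma}\label{lem:sum}
For admissible $Z$, $\sum_{r\ge1}r\|q_r-1\|_{L^{2+\kappa}}\le C$.
\end{lemma}
\begin{proof}
The $L^1$ norm of $q_r-1$ is at most $2\beta(r)$, and its $L^{2+2\kappa}$ norm is bounded by (A1). Interpolation bounds the $L^{2+\kappa}$ norm by $C\beta(r)^\vartheta$, where $\vartheta=\kappa/((2+\kappa)(1+2\kappa))\ge\kappa/5$. Finally, $b\kappa/5>2$.
\end{proof}

A \emph{configuration} is a finite counting measure on the state space. For a finite index set $I$, let $\xi_I=\sum_{t\in I}\delta_{Z_t}$. Let $S_p(n)$ be $\xi_I$ for a random set $I$ containing each of $1,\dots,n$ independently with probability $p$. Let $\Pi_s$ be a Poisson process with intensity $sP$, independent of everything else.

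For $s\ge1$, call $F$ \emph{$s$-smooth} if $F(\xi)=\ev\varphi(\xi+\Pi_s)$ for some measurable $\varphi$ with values in $[0,1]$. Define $\nabla_xF(\xi)=F(\xi+\delta_x)-F(\xi)$, and let $\nabla^k_{x_1,\dots,x_k}$ be the iterated difference. The Fock space identity \cite[Theorem 1.1]{lp} states that
\[
\Var\,\varphi(\xi+\Pi_s)=\sum_{k\ge1}\frac{s^k}{k!}\int\big(\nabla^k_{x_1,\dots,x_k}F(\xi)\big)^2\,dP^k .
\]
Thus, for every configuration $\xi$,
\begin{equation}\label{eq:fock}
|\nabla^kF(\xi)|\le2^k,\qquad \|\nabla^kF(\xi)\|^2\le k!\,s^{-k}.
\end{equation}
We set $L=L(s)=\lceil s^\eta\rceil$, so that
\begin{equation}\label{eq:L}
L^{k_0}\le Cs^\kappa,\qquad\beta(L)\le Ks^{-1-\kappa}.
\end{equation}

The next lemma does not use stationarity. It needs only that each variable has law $P$, and that (A1) and (A2) hold at all times. It therefore also applies when the past of one admissible process is joined to the future of an independent one with the same marginal. We abbreviate $\nabla^k_{Z_{t_1},\dots,Z_{t_k}}$ to $\nabla_{t_1,\dots,t_k}$.

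\begin{lemma}\label{lem:taylor}
Let $F$ be $s$-smooth, and let $I,J$ be finite sets with every element of $I$ preceding every element of $J$. Then
\[
\ev\Big|F(\xi_{I\cup J})-F(\xi_I)-\sum_{t\in J}\nabla_tF(\xi_I)-\sum_{u,t\in J,\ u<t}\nabla_{u,t}F(\xi_I)\Big|\le\frac{C|J|^3}{L^3s}.
\]
\end{lemma}
\begin{proof}
Adding the points of $J$ in time order, and telescoping three times, shows that the remainder equals
\[
\sum_{v<u<t\text{ in }J}\nabla_{v,u,t}F\big(\xi_{I\cup(J\cap(-\infty,v))}\big).
\]
Let $\Delta_k$ be the supremum of $\ev|\nabla_{t_1,\dots,t_k}F(\xi_I)|$ over $t_1<\dots<t_k$ and finite $I\subset(-\infty,t_1)$. It suffices to prove $\Delta_3\le C/(L^3s)$.

First let $\xi$ be deterministic and $3\le k\le k_0$. The density $q$ of $(Z_{t_1},\dots,Z_{t_k})$ with respect to $P^k$ is a product of $k-1$ conditional densities. By H\"older's inequality and (A1),
\[
\int q^{1+\gamma/(k-1)}\,dP^k=\ev\,q(Z_{t_1},\dots,Z_{t_k})^{\gamma/(k-1)}\le K .
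\]
The conjugate exponent is $1+(k-1)/\gamma\ge2$. H\"older's inequality and \eqref{eq:fock} give
\begin{equation}\label{eq:fixed}
\ev|\nabla_{t_1,\dots,t_k}F(\xi)|\le Cs^{-k\gamma/(\gamma+k-1)}\le Cs^{-3\gamma/(\gamma+2)}\le Cs^{-1-\kappa}.
\end{equation}

Next take $k=k_0$. The density of $(Z_{t_1},\dots,Z_{t_k})$ given $Z_I$ is a product of $k$ conditional densities. The same argument, with respect to $\mathrm{law}(Z_I)\otimes P^k$ and with exponents $1+\gamma/k$ and $1+k/\gamma$, gives
\[
\Delta_{k_0}\le Cs^{-k_0\gamma/(\gamma+k_0)}\le Cs^{-(\gamma-4/k_0)}\le Cs^{-1-\kappa}.
\]

For $3\le k<k_0$, put $I^-=I\cap(-\infty,t_1-L]$. Then
\[
\nabla_{t_1,\dots,t_k}F(\xi_I)=\nabla_{t_1,\dots,t_k}F(\xi_{I^-})+\sum_{u\in I\setminus I^-}\nabla_{u,t_1,\dots,t_k}F(\xi_{I\cap(-\infty,u)}).
\]
In the first term, $\xi_{I^-}$ can be made independent of the other variables at a cost $2^k\beta(L)$. By \eqref{eq:L} and \eqref{eq:fixed}, $\Delta_k\le Cs^{-1-\kappa}+L\Delta_{k+1}$. Hence $\Delta_3\le CL^{k_0-3}s^{-1-\kappa}\le C/(L^3s)$.
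\end{proof}

We can now detach a short block from its past without discarding any points.

\begin{lemma}\label{lem:cut}
Let $F$ be $s$-smooth, $I\subset(-\infty,0]$ finite, and $J\subset[1,L]$. Let $\xi_J^*$ be an independent copy of $\xi_J$. Then
$|\ev F(\xi_I+\xi_J)-\ev F(\xi_I+\xi_J^*)|\le C/s$.
\end{lemma}
\begin{proof}
Put $I_0=I\cap(-\infty,-2L]$. Expand both expressions around $\xi_{I_0}$ by Lemma \ref{lem:taylor}. At most $3L$ points are added, so both remainders are $O(1/s)$. Terms with no positive index agree.

Consider a first-order term with $t\ge1$, or a second-order term with $u\le-L$ and $t\ge1$. Here $Z_t$ is at distance at least $L$ from all other variables in the term. The two expectations differ by $O(\beta(L))$.

In the remaining terms, $-L<u<t$ and $t\ge1$, so the pair is at distance at least $L$ from $I_0$. Up to $O(\beta(L))$, the expectation for the original process is $\langle\ev\nabla^2F(\xi_{I_0}),q_{t-u}\rangle$. For the detached block it is the same if $u\ge1$, and has $1$ in place of $q_{t-u}$ if $u\le0$. At most $r$ pairs satisfy $u\le0<t$ and $t-u=r$. By \eqref{eq:fock}, the total difference is at most
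\[
\frac Cs+CL^2\beta(L)+\frac{\sqrt2}s\sum_{r\ge1}r\|q_r-1\|\le\frac Cs.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:block}
Let $F$ be $s$-smooth, $0\le\ell\le L$ an integer, $0\le u\le L$ and $0<p\le1$. With $m=p\ell+u$,
\[
\ev F\big(S_p(\ell)+\Pi_u\big)=F(0)+m\langle\nabla F(0),1\rangle+\tfrac12\big\langle\nabla^2F(0),\,m^2+p^2\ell(A-1)\big\rangle+O(1/s).
\]
\end{lemma}
\begin{proof}
Represent $\Pi_u$ by a Poisson number of i.i.d.\ points placed after time $\ell$. Condition on this number and on the coins, and apply Lemma \ref{lem:taylor} with $I=\emptyset$. The number of points has third moment $O(L^3)$, so the expected remainder is $O(1/s)$. Single points have intensity $mP$. Ordered pairs with distinct indices have intensity
\[
m^2-p^2\ell+p^2\sum_{r\ge1}(\ell-r)_+\big(q_r(x,y)+q_r(y,x)-2\big)
\]
with respect to $P\otimes P$. By Lemma \ref{lem:sum}, this is within $C$ of $m^2+p^2\ell(A-1)$ in $L^2$. Now use \eqref{eq:fock}.
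\end{proof}

The expansion depends only on $m$ and $p^2\ell$. A thinned block can therefore be exchanged for a shorter unthinned block together with fresh Poisson points. These points provide smoothing for the next exchange, so a small initial supply grows to order $n$.

\begin{lemma}\label{lem:seed}
Let $Z,Z'$ be admissible with the same $P,\gamma,K$, and let primes denote objects built from $Z'$. For $0<p<1$, $s\ge1$ and every $n$,
\[
\TV\big(S_p(n)+\Pi_s,\ S_p'(n)+\Pi_s\big)\le\frac{\|A-A'\|}{1-p}+Cs^{-\eta}.
\]
\end{lemma}
\begin{proof}
Start from $s_1=s$ and $t_1=n$. While $t_i>0$, set
\[
\ell_i=\min\{L(s_i),t_i\},\quad \ell_i^\circ=\lfloor p^2\ell_i\rfloor,\quad u_i=p\ell_i-\ell_i^\circ,\quad s_{i+1}=s_i+u_i,\quad t_{i+1}=t_i-\ell_i .
\]
Suppose there are $k$ steps. Let $B_i$ have the law of $S_1(\ell_i^\circ)$, and consider the sums of independent configurations
\[
\Xi_i=S_p(t_i)+B_1+\dots+B_{i-1}+\Pi_{s_i}.
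\]
Any $[0,1]$-valued function of $\Xi_i$, averaged over all summands but the first, is $s_i$-smooth. Lemma \ref{lem:cut}, applied given the coins, detaches the last $\ell_i$ time steps at a cost $C/s_i$. Lemma \ref{lem:block} replaces the detached block by $B_i+\Pi_{u_i}$ at a cost $C/s_i$, since $m$ is unchanged and $|p^2\ell_i-\ell_i^\circ|\le1$. Thus $\TV(\Xi_i,\Xi_{i+1})\le C/s_i$.

For $i<k$ we have $p(1-p)s_i^\eta\le s_{i+1}-s_i\le2s_i$, and consequently
\begin{equation}\label{eq:steps}
\sum_{i\le k}\frac1{s_i}\le\frac1s+C\int_s^\infty x^{-1-\eta}\,dx\le Cs^{-\eta}.
\end{equation}
So $S_p(n)+\Pi_s$ is within $Cs^{-\eta}$ of $B_1+\dots+B_k+\Pi_{\bar s}$, where $\bar s=s_{k+1}\ge p(1-p)n$. The same holds for $Z'$, with the same block lengths.

Replace the $B_i$ by the $B_i'$ one at a time. By Lemma \ref{lem:block} with smoothing $\bar s$, the $i$-th replacement costs at most $(\ell_i^\circ\|A-A'\|+C)/\bar s$. The claim follows because $\sum_i\ell_i^\circ\le p^2n$, and $k/\bar s\le Cs^{-\eta}$ by \eqref{eq:steps}.
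\end{proof}

The initial Poisson points can be found in the sample itself.

\begin{lemma}\label{lem:compare}
In the setting of Lemma \ref{lem:seed}, there is a sequence $\epsilon_n\to0$, depending only on $\gamma,K,p$, such that
\[
\TV\big(S_p(n),S_p'(n)\big)\le\frac{2\|A-A'\|}{1-p}+\epsilon_n .
\]
\end{lemma}
\begin{proof}
Fix $s\ge1$ and positive integers $k,r$. Put $W=(k+1)r$, and let $\nu$ be Poisson with mean $s$. Choose one of $\lfloor n/W\rfloor$ disjoint time windows of length $W$ uniformly. Overwrite its coins so that exactly the positions $r,2r,\dots,\min(\nu,k)r$ within it are kept.

Every pattern of coins in a window has positive probability under the original law. The likelihood ratio of the new coins to the old is therefore an average of $\lfloor n/W\rfloor$ bounded i.i.d.\ variables with mean one. For fixed $s,k,r$, it tends to one in $L^1$. So overwriting has a vanishing effect in total variation.

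Given the chosen window, apply (A2) at its $k+1$ gaps. The new configuration is within $(k+1)Kr^{-b}+\Pr(\nu>k)$ of a sum of three independent terms: the thinned segment before the window, the thinned segment after it, and $\Pi_s$. The same is true for $Z'$. Apply Lemma \ref{lem:seed} to each segment in turn. Then let $n$, $r$, $k$ and $s$ tend to infinity, in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Call a quantity \emph{negligible} if it is $O(n^{-c})$ for some absolute $c>0$. Multiplication by a power of $j$ preserves this property.

\emph{The pilot.} At a cost $\beta(n_0)$, we may assume that the pilot is independent of the last $n_1$ observations. For a given partition, let $\pi$ be the vector of cell probabilities, $D=\mathrm{diag}(\pi)$, and $\Gamma$ the long-run covariance matrix of the cell indicators.

Consider first the deterministic partition $\cP_j$, and put $\ell=\lceil n^{1/8}\rceil$. Since $\sum_r\beta(r)\le C$, each frequency and each autocovariance up to lag $\ell$ has root mean square error $O(\sqrt{\ell/n_0})$. The error in each entry of the estimate of $\Gamma$ is thus
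\[
O\Big(\ell^{3/2}n_0^{-1/2}+\sum_{r>\ell}\beta(r)\Big)=O(n^{-1/16}).
\]
With probability tending to one, the absolute errors in all entries of $\pi$ and $\Gamma$ sum to at most $n^{-1/20}$. Merging cells adds entries, so the bound persists for $\cC$.

We condition on such a pilot. From now on $\pi,D,\Gamma$ refer to $\cC$. For large $n$, every $\pi_i\ge1/(2j^2)$, and the union $R$ of the rare cells has $P(R)\le2/j$.

The function $A_\cC$ is the best $L^2$ approximation to $A$ that is constant on products of cells of $\cC$. One competitor is obtained by truncating $A_{\cP_j}$ to $[-T,T]$, and then altering it on pairs with a coordinate in $R$. Lemma \ref{lem:sum} and Jensen's inequality bound $A_{\cP_j}$ in $L^{2+\kappa}$. With $T=j^{1/4}$ we obtain
\begin{equation}\label{eq:proj}
\|A-A_\cC\|\le\|A-A_{\cP_j}\|+CT^{-\kappa/2}+2T\sqrt{2P(R)}\to0,
\end{equation}
where the first term vanishes by martingale convergence. Moreover,
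\[
\max\{1,\lambda_{\max}(D^{-1}\Gamma)\}=1+\lambda_{\max}(A_\cC).
\]
Hence $\hat\tau\to\tau_*$ and $\mu/n\to p^2/\tau_*$. Since $\tau_*\le C$, $\mu$ is of order $n$.

\emph{Positions within cells.} Construct $Z'$ by redrawing each $Z_t$ independently from $P$ conditioned on its cell of $\cC$. This process has marginal $P$, the same cell labels as $Z$, and kernel $A'=A_\cC$. By Appendix \ref{app:models}, it is admissible with the same constants. Given the pilot, steps 3 and 4 use the data only through a configuration distributed as $S_p(n_1)$. By Lemma \ref{lem:compare} and \eqref{eq:proj}, we may run these steps on $Z'$ at a cost $o(1)$.

For $Z'$, condition on the labels, the coins, $G$ and the chosen indices. The chosen points are then independent, and those in $C_i$ have law $P(\cdot\mid C_i)$. If the $M_i$ were independent Poisson variables with means $\mu\pi_i$, the chosen configuration would be exactly $\Pi_\mu$. It remains to show that the quotas are close to this law.

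\emph{The quotas.} Put $V=p\Gamma+(1-p)D$ and $X=(N-pn_1\pi)/\sqrt n$. The vector $\sqrt nX$ is a sum of $n_1$ centred stationary vectors. They have Euclidean norm at most $2$, mixing coefficients at most $\beta(r)$, and long-run covariance $pV$. For a Borel set $B\subset\mathbb R^d$, define
\[
H(x)=\Pr(\mu\pi+\omega\sqrt n\,x+G\in B),
\]
so that $\Pr(\omega N+G\in B)=\ev H(X)$. The covariance of $G$ is at least $\mu(1-p)j^{-2}$ times the identity. Differentiating its density shows that the first three derivatives of $H$ have operator norm $O(j^3)$, uniformly in $B$.

Divide the sum into blocks of length $\lceil n^{1/5}\rceil$, separated by gaps of length $\lceil n^{1/10}\rceil$. Deleting the gaps and any incomplete block changes $X$ by a vector with mean square norm $O(n^{-1/10})$. Making the blocks independent costs at most $n\beta(\lceil n^{1/10}\rceil)$. Replacing them one at a time by Gaussian vectors with the same covariance costs, by Taylor's formula,
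\[
O\big(j^3\,n^{4/5}\,n^{3/5}\,n^{-3/2}\big).
\]
All three changes to $\ev H(X)$ are negligible. The resulting Gaussian vector has covariance $(pn_1/n)V$, up to a negligible matrix.

It follows that $\omega N+G$ is at negligible total variation distance from a Gaussian vector with mean $\mu\pi$ and covariance
\[
\mu(\omega V+E_1)+\mu(\hat D-\omega\hat V)=\mu(D+E_2),
\]
where $E_1,E_2$ are negligible. The Hilbert--Schmidt norm of $D^{-1/2}E_2D^{-1/2}$ is also negligible. By Pinsker's inequality, we may replace this law by $\mathcal N(\mu\pi,\mu D)$, whose coordinates are independent.

By the local limit theorem, a rounded $\mathcal N(v,v)$ variable is within $O(v^{-1/2})$ of a Poisson variable with mean $v$. So the unclipped quotas are at negligible distance from independent Poisson variables with means $\mu\pi_i$. Finally, $\mu\pi_i=\omega\ev N_i$ and $\omega\le p<1$. Chebyshev's inequality and a union bound show that clipping has negligible probability.

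\emph{Conclusion.} Given the pilot, the shuffled output is within $o(1)$ of an i.i.d.\ list of independent Poisson length with mean $\mu$. Averaging over pilots gives a list that is still i.i.d.\ given its length, and the law of that length is within $o(1)$ of the law of $M$. This proves both limits. Apart from the first term in \eqref{eq:proj}, every bound depends on the process only through $\gamma$ and $K$, which gives the uniformity.
\end{proof}

\subsection{Proof of Theorem \ref{th:converse}}

An extracted sample cannot carry more information about a parameter than the trajectory does. We perturb the process in a direction where the trajectory is least informative, as in efficiency bounds for empirical averages \cite{gw}. Write $Q_{n,\theta}$ for the law of $(Z_1^\theta,\dots,Z_n^\theta)$.

\begin{lemma}\label{lem:info}
For $|\theta|\le\theta_0$, let $Z^\theta$ have marginal $P_\theta=(1+\theta w)P$, where $w\ne0$ is centred and $\theta_0\|w\|_\infty\le1/2$. Suppose that $Q_{n,\theta}$ is continuous in $\theta$ in total variation, and that for every $h>0$
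\[
\limsup_n\sup_{|\theta|\le\theta_0/2}\KL\big(Q_{n,\theta+h/\sqrt n}\,\|\,Q_{n,\theta}\big)\le h^2\mathcal I/2 .
\]
If a rule extracts $\lfloor\rho n\rfloor$ points from every $Z^\theta$, then $\rho\le(1+\theta_0\|w\|_\infty)\,\mathcal I/\|w\|^2$.
\end{lemma}
\begin{proof}
Let $e_n(\theta)$ be the total variation error of the rule. Dominated convergence gives $\int e_n(\theta)\,d\theta\to0$. For fixed $h$, we can therefore find $|\theta_n|\le\theta_0/2$ with $e_n(\theta_n)+e_n(\theta_n+h/\sqrt n)\to0$.

Under $P_\theta$, the function $w$ has mean $\theta\|w\|^2$ and variance at most $(1+\theta_0\|w\|_\infty)\|w\|^2$. Define $c>0$ by $c^2=\rho\|w\|^2/(1+\theta_0\|w\|_\infty)$, and fix $\delta\in(0,1)$. Consider the event that the average of $w$ over the output exceeds $(\theta_n+(1-\delta)h/\sqrt n)\|w\|^2$. By the central limit theorem, its probability is at most $\Phi(-(1-\delta)hc)+o(1)$ at $\theta_n$, and at least $\Phi(\delta hc)-o(1)$ at $\theta_n+h/\sqrt n$. Data processing and $\Phi(-x)\le e^{-x^2/2}$ give
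\[
h^2\mathcal I/2\ge\Phi(\delta hc)\,(1-\delta)^2h^2c^2/2-\log2 .
\]
Letting $h\to\infty$ and then $\delta\to0$ gives $c^2\le\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
\emph{General processes.} Choose a bounded centred $f$ with $\|f\|=1$ and $\tau(f)>1/\rho$. Write $s_\ell=\sum_{t=1}^\ell f(Z_t)$. For a large integer $B$, let $Z^\theta$ be the stationary concatenation of independent blocks of length $B$ or $B+1$, each length having probability $1/2$. A block of length $\ell$ has density $1+\theta s_\ell$ relative to the law of $(Z_1,\dots,Z_\ell)$. We require $\theta_0(B+1)\|f\|_\infty\le1/2$. Blocks of two consecutive lengths are used for a similar purpose in \cite{semi}.

The length of the current block and the position within it form an irreducible aperiodic finite chain. Hence $Z^\theta$ mixes geometrically. Given the block boundaries and the past, its conditional density relative to $P$ is at most three times a conditional density of $Z$. The block densities, and $dP_\theta/dP$, lie in $[1/2,3/2]$. Thus (A1) holds given the boundaries and the past, and by Jensen's inequality it holds under any coarser conditioning. So $Z^\theta$ is admissible.

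Two times at distance $r$ belong to the same block with probability
$c_r=((B-r)_++(B+1-r)_+)/(2B+1)$. Put
\[
A^{(B)}(x,y)=\sum_{r\ge1}c_r\big(q_r(x,y)+q_r(y,x)-2\big).
\]
This is the kernel of $Z^0$, and it tends to $A$ in $L^2$ as $B\to\infty$. For fixed $B$, each pair density of $Z^\theta$ is $L^2$-continuous in $\theta$. As the lag grows, these densities approach $1$ geometrically in supremum norm, uniformly in $\theta$. Hence $\tau_*(Z^\theta)$ is continuous at $\theta=0$. Any $k$ consecutive times belong to one block with probability at least $1-k/B$. Part (i) follows by taking $B$ large and then $\theta_0$ small.

Averaging over the position in a block gives $P_\theta=(1+\theta w)P$, where $w=f+A^{(B)}f$ and $\|w\|_\infty\le(B+1)\|f\|_\infty$. To bound the divergence, reveal the boundaries and all complete blocks meeting $\{1,\dots,n\}$. The expected number of blocks of each length is $n/(2B+1)+O(1)$. A block of length $\ell$ contributes
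\[
\frac{h^2}{2n}\,\ev\frac{s_\ell^2}{1+\theta s_\ell}+O(n^{-3/2}).
\]
So Lemma \ref{lem:info} applies with $\mathcal I=\mathcal I_0+O(\theta_0)$, where
\[
\mathcal I_0=\frac{\ev s_B^2+\ev s_{B+1}^2}{2B+1}=\langle f,w\rangle\le\|w\| .
\]
Now $\mathcal I_0/\|w\|^2\le1/\langle f,w\rangle$, which tends to $1/\tau(f)<\rho$ as $B\to\infty$. This proves (ii) for large $B$ and small $\theta_0$.

\emph{Reversible chains.} Let $T$ be the transition operator. It is self-adjoint and Hilbert--Schmidt, and by (A2) it has no eigenvalue $\pm1$ on centred functions. Since $\tau_*=(1+\lambda_*)/(1-\lambda_*)$, we can choose a bounded centred $g$ with
\[
\frac{\|g\|^2-\|Tg\|^2}{\|g+Tg\|^2}<\rho .
\]
Let $Z^\theta$ be the chain whose pair $(Z_0^\theta,Z_1^\theta)$ has the symmetric density $q_1(x,y)(1+\theta g(x)+\theta g(y))$ relative to $P\otimes P$. It is reversible, with marginal $(1+\theta w)P$ for $w=g+Tg$, and it satisfies (A1). Its transition operator is unitarily equivalent to the operator on $L^2(P)$ with kernel
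\[
q_1(x,y)\,\frac{1+\theta g(x)+\theta g(y)}{\sqrt{(1+\theta w(x))(1+\theta w(y))}}.
\]
This kernel tends to $q_1$ in $L^2$ as $\theta\to0$. So $\tau_*(Z^\theta)\to\tau_*(Z)$, and the absolute spectral gap persists. The gap and the Hilbert--Schmidt property make the pair densities converge geometrically to $1$ in $L^2$, which gives (A2). Part (i) follows for small $\theta_0$.

Relative to the original transition law, the new one has density $(1+\theta g(x)+\theta g(y))/(1+\theta w(x))$. Its derivative at $\theta=0$ is $g(y)-Tg(x)$, with second moment $\|g\|^2-\|Tg\|^2$. By the chain rule for divergence and Taylor's formula, Lemma \ref{lem:info} applies with $\mathcal I=\|g\|^2-\|Tg\|^2+O(\theta_0)$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{th:reject}}

We make $a$ random on a very fine scale, so that a single holding time is all the rule learns about a visited point. We then construct a function with a large mean under $P_a$ that holding times predict poorly. The construction uses polynomial extrapolation. Polynomial methods give logarithmic factors in a similar way in support estimation \cite{wy}.

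\begin{lemma}\label{lem:poly}
Let $k\ge1$ and $h_i=i/(2k)$ for $0\le i\le k$. Let $U$ be uniform on $\{0,\dots,k\}$, and let $\Pr(H=g\mid U)=h_U^{g-1}(1-h_U)$ for $g\ge1$, with $0^0=1$. There are numbers $\psi_i$ with $|\psi_i|\le(k+1)((4e)^k+1)$ such that
\[
\ev\psi_U=0,\qquad \ev\frac{\psi_U}{1-h_U}\ge k,\qquad \ev\big|\ev(\psi_U\mid H)\big|=2 .
\]
\end{lemma}
\begin{proof}
Let $w_i=\prod_{l\ne i}(1-h_l)/(h_i-h_l)$ be the Lagrange weights for extrapolation to the point $1$. They satisfy $|w_i|\le(2k)^k/(i!(k-i)!)\le(4e)^k$. Put $u_g=\sum_iw_ih_i^g$. Then $u_g=1$ for $0\le g\le k$, and $u_g\to0$.

For $g>k$, the remainder formula for interpolation expresses $1-u_g$ as $\prod_i(1-h_i)$ times the divided difference of $x^g$ at $h_0,\dots,h_k,1$. That divided difference is the sum of all monomials in $h_0,\dots,h_k$ of degree at most $g-k-1$. Hence $u_g$ is nonincreasing, and so nonnegative.

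Set $\psi_i=(k+1)(w_i-1\{i=0\})$ and $c_g=\ev\psi_Uh_U^g$. Since $h_0=0$, we have $c_0=0$ and $c_g=u_g$ for $g\ge1$. The three expectations in the statement are $c_0=0$, $\sum_{g\ge0}c_g\ge k$, and $\sum_{g\ge1}|c_{g-1}-c_g|=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reject}]
Discarding points cannot increase the error, so assume $m=m_n=\lceil150\,n/\log n\rceil$. Let $e_n(a)$ be the total variation error of the rule. Acceptance functions form a complete metric space in $L^1$, and $e_n$ is continuous on it, by coupling the chains. The sets
\[
\{a:e_n(a)\le1-1/l\text{ for all }n\ge l\},\qquad l\ge2,
\]
are therefore closed. By Baire's theorem it suffices to show that they have empty interior. For this we fix $a_0$ and $\delta\in(0,1)$, and find $a_n$ equal to $a_0$ outside $[0,\delta]$ with $e_n(a_n)\to1$.

Take $k=\lfloor(\log n)/10\rfloor$ in Lemma \ref{lem:poly}. For large $n$, $|\psi_i|\le n^{1/4}$, $m\le n$ and $mk\ge14n$. Divide $[0,\delta]$ into $n^3$ equal intervals, and give them independent types distributed as $U$. On an interval of type $i$, put $a=1-h_i$ and $\psi=\psi_i$. Outside $[0,\delta]$, put $a=a_0$ and $\psi=0$. Let $\mathcal E_a$ be the set of lists $(y_1,\dots,y_m)$ with no two points in the same small interval and with
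\[
\sum_{i=1}^m\psi(y_i)\ge3\delta n .
\]

\emph{An i.i.d.\ sample belongs to $\mathcal E_a$.} We have $1\le\int dx/a(x)\le2$. By Lemma \ref{lem:poly} and Chebyshev's inequality, $\int\psi\,dP_a\ge\delta k/3$ with probability tending to one over the types. For such types, the sum has mean at least $4\delta n$ under $P_a^m$, and standard deviation at most $n^{3/4}$. Two points share a small interval with probability $O(1/n)$. Hence $\ev P_a^m(\mathcal E_a)\to1$.

\emph{The output does not.} The density of $P_a$ is at most $2$, so it suffices to treat the chain started from the uniform law. Its first $n$ observations are determined by the first $n$ visited points $X_1,\dots,X_n$ and their complete holding times $H_1,\dots,H_n$. The $X_i$ are i.i.d.\ uniform and independent of the types. Outside an event of probability $O(1/n)$, no two share a small interval, and we assume this from now on.

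Condition on all $(X_i,H_i)$ and on the randomness of the rule. The output is then fixed, and the types remain independent. The conditional mean of $\psi$ is zero on unvisited intervals. On the interval containing $X_i$ it is $\bar\psi(H_i)$, where $\bar\psi(g)=\ev(\psi_U\mid H=g)$. If no two output points share a small interval, their sum $\sum_i\psi(y_i)$ has conditional standard deviation at most $n^{3/4}$, and conditional mean at most
\[
\sum_{i:\,X_i\le\delta}|\bar\psi(H_i)| .
\]
Given the $X_i$, the terms of the last sum are independent, bounded by $n^{1/4}$, and have mean $2$. That sum is therefore $2\delta n+O_P(n^{3/4})$. The probability that the output belongs to $\mathcal E_a$, averaged over the types, tends to zero.

The two estimates give $\ev\,e_n(a)\to1$, so the required $a_n$ exist.
\end{proof}

\section{Various comments}

\subsection{Time complexity}
Wild thinning needs one cell lookup per observation, a pilot computation of sublinear cost, and linear algebra in dimension $O(\log n)$. It involves no kernel evaluations.

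\subsection{Scope}
The guarantees are asymptotic. The pilot length, the number of cells and the exponent $b$ were chosen for the proof, and have not been optimised. The density condition (A1) is not needed by the wild bootstrap of \cite{csg}, which works under $\tau$-mixing. For a fixed $V$-statistic, that bootstrap uses all the data and may have higher power. Theorem \ref{th:converse} asserts optimality for producing an i.i.d.\ sample, and not for each individual testing problem.

Theorem \ref{th:reject} concerns rules that see only the trajectory, and acceptance functions with no prescribed smoothness. We have not determined the optimal rate for Metropolis chains with smooth targets, or with recorded acceptance probabilities.

\end{document}
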